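# Majority and Plurality Rules for Causal Effects with Invalid Instruments Measured with Error

Claude

*Autonomous unpublished manuscript*

**Summary.** Voting methods in instrumental variables (IV) analysis estimate a causal effect from the largest group of candidate instruments that agree. We ask whether the vote can be trusted when the candidates are recorded with classical error of unknown variance. We use the linear model with a fixed number of candidates and assumptions on second moments only. With correlated candidates, arbitrarily small error can hand a majority to a wrong value. We show that the number of votes error can forge is governed by the cut rank, the largest rank of an off-diagonal block of a covariance matrix. For relevant candidates with any nonsingular covariance, we give necessary and sufficient conditions for the explanation with fewest invalid IVs to have the right effect at almost all coefficients. For almost every covariance, three sharp rules emerge. Valid IVs must (i) outnumber invalid ones by at least two, for identification at almost all coefficients; (ii) exceed two thirds, for all direct effects and almost all first-stage coefficients; and (iii) exceed three quarters, for all direct effects and error variances and almost all observed first stages. We also propose a voting procedure whose confidence interval is pointwise asymptotically valid under each rule.

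## 1. Introduction

### 1.1. *Motivation: Mismeasured Instruments*

Guo, Kang, Cai and Small [2018] showed how to recover a causal effect without knowing which candidate IVs are valid. Each candidate supplies a ratio estimate, and the effect is identified when the valid candidates form the largest agreeing group. This is the plurality rule. Their procedure, two-stage hard thresholding (TSHT), finds the group by a vote. It allows correlated candidates and irrelevant ones.

Candidates are often recorded imperfectly. The application in that paper, for example, uses a survey report of a teacher's interest in a student's education. Classical error in a valid instrument does not affect its validity, so the issue is easy to dismiss. In a vote, however, every invalid candidate also serves as a control for the others. A noisy control absorbs only part of its own direct effect, and the rest leaks into the candidates correlated with it. Valid candidates then stop agreeing, and irrelevant ones start to vote.

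This paper asks how many votes measurement error can forge, and by what margin the valid instruments must win.

### 1.2. *Prior Work*

The majority rule is due to Han [2008] and Kang et al. [2016]. The plurality rule is due to Hartwig et al. [2017] and Guo et al. [2018], with a precursor in Andrews [1999]. Lin et al. [2024] recast it as a preference for the explanation with fewest invalid IVs, and we adopt their formulation. Windmeijer et al. [2021], Guo [2023] and Burman et al. [2026] improve selection and inference. These papers define validity in terms of the recorded candidates. Zhang et al. [2022] found that irrelevant candidates can form a spurious group after screening. The spurious groups studied here exist in the population.

The closest work is of two kinds. Apfel and Windmeijer [2026] let each candidate violate either exclusion or exogeneity. They note that a candidate violating both would itself need an instrument, and they exclude that case. A mismeasured invalid candidate is of exactly this type. Liang et al. [2022] and Mei et al. [2026] extend majority rules to several treatments, using votes from just-identified sets of IVs. Our procedure borrows that device. Their endogenous regressors are known, whereas ours change with every hypothesis about validity.

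Our description of the possible error variances is the classical one; see Klepper and Leamer [1984]. Independence combined with non-normality can identify more [Reiersøl, 1950; Ben-Moshe, 2021], and we do not use such assumptions.

### 1.3. *Our Contributions*

We make three contributions. First, we find the identification rules under measurement error for an arbitrary covariance matrix and prove matching converses. Table 1 shows what they become for almost every covariance matrix. There a plurality can no longer substitute for a majority, and the 50% rule is replaced by a two-thirds rule and a three-quarters rule.

| Identification is required for | No error | Unknown error |
|---|---|---|
| almost all coefficients | $v\ge2$ | $v\ge s+2$ |
| all direct effects, almost all first-stage coefficients | $v>s$ | $v>2s$ |
| all direct effects and error variances, almost all observed first stages | $v>s$ | $v>3s$ |

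Table 1: Sharp rules for $v$ valid and $s\ge1$ invalid relevant candidates, for almost every covariance matrix.

Second, we extend TSHT so that small panels of candidates vote in place of single candidates. The procedure needs no repeated measurements and no knowledge of the error variances. Third, we give explicit examples in which every estimator that is consistent under the usual majority rule converges to a wrong value.

Section 2 treats identification. Sections 3 and 4 present the procedure and its properties. Section 5 contains the examples, Section 6 concludes, and Sections A and B contain the proofs.

## 2. Model

For a matrix $H$, let $H_{T,J}$ be the submatrix with rows $T$ and columns $J$, and let $H_{-i,-i}$ omit row and column $i$. Let $\operatorname{col}H$ be its column space and $\|H\|$ its spectral norm. The $j$th coordinate vector is $\mathbf e_j$. All variables are centered, and any error-free covariates have been partialled out.

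### 2.1. *Models and Instrumental Variables Assumptions*

Let $Z^\circ\in\mathbb R^p$ be the true candidates. We observe the outcome $Y$, the treatment $D$ and the recorded candidates $Z$, where

$$Y=D\beta+Z^{\circ\top}\pi+e,\qquad D=Z^{\circ\top}\gamma+\epsilon,\qquad Z=Z^\circ+u. \tag{1}$$

The vectors $Z^\circ$, $u$ and $(e,\epsilon)$ are mutually uncorrelated. Both $\Sigma^\circ=\operatorname{Cov}(Z^\circ)$ and $\operatorname{Cov}(e,\epsilon)$, the covariance matrix of the pair, are positive definite. The matrix $\Lambda=\operatorname{Cov}(u)$ is diagonal and unknown. A mismeasured covariate can be included as one more candidate. Write

$$\Omega=(\Sigma^\circ)^{-1},\quad \Sigma=\Sigma^\circ+\Lambda,\quad c_D=\operatorname{Cov}(Z,D),\quad c_Y=\operatorname{Cov}(Z,Y).$$

For $b=\beta+t$ we then have

$$c_Y-bc_D=\Sigma^\circ(\pi-t\gamma). \tag{2}$$

**Definition 1.** The valid, invalid and relevant sets are $P=\{j:\pi_j=0\}$, $I=P^c$ and $S=\{j:\gamma_j\ne0\}$. Let $V=P\cap S$, which we assume is nonempty, and let $A=V\cup I$. A *bloc* is a maximal subset of $S$ on which $\pi_j/\gamma_j$ is constant, and this constant is its *level*. Let $m$ be the size of the largest invalid bloc, with $m=1$ if there is none.

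When $|V|\ge2$, the plurality rule is $|V|>m$. The sets $S$ and $I$ together with the blocs form the *pattern*. Given a pattern, the free coefficients are $\gamma_S$, the levels of the invalid blocs, and $\pi_{I\setminus S}$. "Almost all coefficients" refers to Lebesgue measure on these, with the other parameters fixed. Exact ties among invalid candidates are therefore allowed.

Let $M$ be the covariance matrix of $(Z,Y,D)$. An *explanation* is a pair $(b,L)$, where $b\in\mathbb R$ and $L\succeq0$ is diagonal with $M-\operatorname{diag}(L,0,0)\succ0$. Its direct effects are $y=(\Sigma-L)^{-1}(c_Y-bc_D)$, and its first-stage coefficients are $(\Sigma-L)^{-1}c_D$.

**Lemma 1.** *The law of $(Z,Y,D)$ has a representation (1) with effect $b$ and error covariance $L$ if and only if $(b,L)$ is an explanation. If the law is normal, the representation can be taken jointly normal, so that the measurement errors are independent of each other and of $(Z^\circ,e,\epsilon)$.*

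**Definition 2.** A *rival* is an explanation with $b\neq\beta$ and at most $|I|$ nonzero direct effects. The effect $\beta$ is *identified* if there is no rival.

If $\Lambda$ is known to be zero, Definition 2 is equivalent to the plurality rule.

### 2.2. *The Cut Rank*

The following notion describes what a set of valid candidates implies when $\Lambda$ is unknown.

**Definition 3.** A set $T$ *supports* $b$ if $c_Y-bc_D=\Sigma h+r$ for some vectors $h$ and $r$ that vanish on $T$. Equivalently, $(c_Y-bc_D)_T\in\operatorname{col}\Sigma_{T,T^c}$.

The valid set of an explanation supports its effect, with $h=y$ and $r=-Ly$. Subsets of a supporting set also support. Without error, a valid set $T$ imposes $|T|$ equations. With error, only $|T|-\operatorname{rank}\Sigma_{T,T^c}$ equations remain. This suggests defining, for a positive definite matrix $H$,

$$\rho(H)=\max_T\operatorname{rank}H_{T,T^c}.$$

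We call this the *cut rank* of $H$, adapting a term from graph theory [Oum and Seymour, 2006].

**Lemma 2.** *Let $H$ be positive definite.*

*(a) There are disjoint sets $R,K$ of size $k$ with $H_{R,K}$ nonsingular if and only if $k\le\rho(H)$.*

*(b) For every $T$, $\operatorname{rank}H_{T,T^c}=\operatorname{rank}(H^{-1})_{T,T^c}$. In particular, $\rho(\Sigma)=\rho(\Sigma^\circ)=\rho(\Omega)$.*

*(c) For almost all $w\in\mathbb R^p$, the matrix with entries $(w_j-w_k)H_{jk}$ has rank $2\rho(H)$.*

Part (b) is the nullity theorem [Fiedler and Markham, 1986], and part (c) is an instance of a theorem of Lovász [1979]. Thus $\rho(\Sigma)$ is unaffected by measurement error, and one rank computation evaluates it. It is zero for uncorrelated candidates and at most $k$ under a $k$-factor model. It never exceeds $\lfloor p/2\rfloor$.

### 2.3. *Identification of the Causal Effect*

We begin with the counterpart of the plurality rule.

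**Theorem 1.** *Fix $\Sigma^\circ$, $\Lambda$ and a pattern.*

*(a) The effect is identified for almost all coefficients if*

$$|V|>m+\rho(\Sigma_{A,A}). \tag{3}$$

*(b) Suppose all candidates are relevant, $I\ne\emptyset$, the invalid blocs are singletons, and $\Lambda\succ0$. Then the effect is identified for almost all coefficients if and only if*

$$|V|>1+\max_{i\in I}\rho(\Omega_{-i,-i}). \tag{4}$$

The margin in (3) cannot be reduced in general. Let $V$ and a bloc of size $m$ consist of candidates uncorrelated with all others. Add $k$ mutually uncorrelated pairs of correlated invalid singletons, so that the cut rank is $k$. By Lemma 5(a) below, on an open set of coefficients each pair supplies one forged vote to the bloc.

The appeal of the majority rule is that it restricts the direct effects in no way. The next theorem gives its counterpart.

**Theorem 2.** *Fix $\Sigma^\circ$, $\Lambda$, $V$ and $I$. Suppose that*

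$$|V|>|I|+\rho(\Omega_{V,V}). \tag{5}$$

*Then for almost all $\gamma_V$, the effect is identified for every $\gamma_I$ and every $\pi$ with support $I$.*

*Conversely, suppose $V\cup I=\{1,\dots,p\}$ and (5) fails. Then for each $\gamma$ in a nonempty open set, some $\pi$ with support $I$ leaves the effect unidentified.*

The exceptional set in Theorem 2 concerns the latent $\gamma$, so the analyst cannot check it. A condition on observed quantities costs more votes.

**Theorem 3.** *Fix $\Sigma\succ0$ with $p\ge2$, and fix an integer $s\geq1$.*

*(a) If $p>2s+\rho(\Sigma)$, then almost every $c_D$ satisfies*

$$(c_D)_U\notin\operatorname{col}\Sigma_{U,U^c}\quad\text{for all }U\text{ with }|U|=p-2s. \tag{6}$$

*Under (6), all explanations with at most $s$ invalid candidates have the same effect. In particular, $\beta$ is identified whenever $|I|\le s$.*

*(b) If $p\le2s+\rho(\Sigma)$, then for every $\eta>0$ there is a nonempty open set of $c_D$ with the following property. Some normal law with moments $\Sigma$ and $c_D$ has two explanations with different effects, each with at most $s$ invalid candidates and error variances below $\eta$. If $\Sigma^{-1}$ has no zero entries, all candidates can be relevant in both.*

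We call the candidates *fully correlated* if every square submatrix of $\Omega$ with disjoint row and column sets is nonsingular. This holds for almost every $\Sigma^\circ$. A principal submatrix of $\Omega$ of order $k$ then has cut rank $\lfloor k/2\rfloor$, and Theorems 1(b), 2 and 3 give the three rows of Table 1. In this case we can also treat every pattern with $|V|\ge2$ exactly.

**Theorem 4.** *Suppose the candidates are fully correlated, $\Lambda\succ0$ and $|V|\ge2$. The effect is identified for almost all coefficients if and only if*

$$|V|>m\quad\text{and}\quad|P|\ge|I|+2. \tag{7}$$

*If $|P|\le|I|$, then at every value of the coefficients, each $b\ne\beta$ close enough to $\beta$ is the effect of a rival with valid set $P$.*

Without a majority, then, even knowledge of the valid set does not determine $\beta$. The majority in (7) counts all valid candidates, including irrelevant ones. These are useful because they can serve as instruments for the noisy invalid candidates. The first step of TSHT is designed to discard them.

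The three-quarters rule has a parallel in coding theory. Correcting $s$ errors takes $2s+1$ classical symbols but $4s+1$ quantum ones, since a quantum symbol can be corrupted in two ways [Knill and Laflamme, 1997]. The vectors $h$ and $r$ of Definition 3 play these two roles, and (6) resembles the error-detection condition for graph codes of Schlingemann and Werner [2001].

## 3. Confidence Interval Estimation via Panel Voting

We observe $n$ independent copies of $(Z,Y,D)$, and hats denote sample moments. The procedure takes two inputs:

- a threshold $\tau_n$ with $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, such as $\sqrt{\log n/n}$ for standardized variables;
- a bound $\bar\rho\ge\rho(\Sigma)$, for which $\lfloor p/2\rfloor$ is always allowed.

### 3.1. *First Hard Thresholding: Select Strong Panels*

A *panel* is a pair $(R,K)$ of disjoint sets of candidates with $|R|=|K|+1$ and $|K|\le\bar\rho$. The panel uses $Z_R$ as instruments for $D$ and $Z_K$, and treats the remaining candidates as controls. Its first-stage matrix is the square matrix

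$$G_{R,K}=\operatorname{Cov}\{Z_{K^c},(D,Z_{R^c})\}.$$

We keep the panels for which the smallest singular value of $\widehat G_{R,K}$ exceeds $\tau_n$. For fixed $\bar\rho$ there are $O(p^{2\bar\rho+1})$ panels.

### 3.2. *Second Hard Thresholding and Voting*

Each retained panel fits its just-identified IV regression,

$$\widehat G_{R,K}\binom{\widehat b}{\widehat h_{R^c}}=\widehat{\operatorname{Cov}}(Z_{K^c},Y), \tag{8}$$

and casts the ballot

$$\widehat T_{R,K}=R\cup\{j\notin R\cup K:|\widehat h_j|\le\tau_n\}.$$

The longest ballot wins. Ties go to the smallest $|K|$, and then to the first panel in a fixed order. Write $(\widehat T,\widehat K)$ for the winner.

When $K=\emptyset$ and $R=\{j\}$, equation (8) returns the ratio estimate and direct effects that candidate $j$ uses in TSHT.

### 3.3. *Point Estimate, Standard Error, and Confidence Interval*

Let $\widehat\beta$ be the coefficient of $D$ in the two-stage least squares (TSLS) regression of $Y$ on $(D,Z_{\widehat T^c})$ with instruments $Z_{\widehat K^c}$. The candidates in $\widehat T$ are thus the excluded instruments, those in $\widehat K$ are endogenous regressors, and the rest are controls. With the usual heteroskedasticity-robust standard error, the confidence interval is

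$$\widehat\beta\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}. \tag{9}$$

## 4. Theoretical Results

We let $n\to\infty$ with $p$ and the law of the data fixed, under two assumptions.

(R) The vector $(Z,Y,D)$ has finite fourth moments, and $Y$ has a continuous distribution given $(D,Z)$.

(C) No set $T$ with $|T|\ge|P|$ supports a value other than $\beta$.

Condition (C) implies identification. Every sufficiency statement in Theorems 1–4 is proved by establishing (C), so the next theorem applies under each of those rules.

**Theorem 5.** *Suppose model (1), (R) and (C) hold, and $\bar\rho\ge\rho(\Sigma)$.*

*(a) The variable $\sqrt n(\widehat\beta-\beta)$ has a centered normal limit, and the coverage of (9) tends to $1-\alpha$.*

*(b) Suppose also that $P$ is the only set of size at least $|P|$ supporting $\beta$, and that $\Sigma_{P,I}$ has full column rank. For fully correlated candidates satisfying (7), this holds for almost all coefficients. Then, with probability tending to one,*

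$$\widehat T=P,\qquad \widehat K=\{j\in I:\Lambda_{jj}>0\}.$$

*(c) In case (b), suppose further that $\Lambda_{jj}>0$ for all $j\in I$ and that the data are normal. Then $\widehat\beta$ attains the asymptotic efficiency bound of model (1) with $P$ known.*

Under (b), the procedure loses nothing asymptotically if the candidates happen to be error-free. It selects $\widehat K=\emptyset$ and becomes TSLS with instruments $Z_P$ and controls $Z_I$.

## 5. Examples

Both examples are exact population calculations with normal data. The recorded variables then satisfy the error-free model of Guo et al. [2018], with reduced-form coefficients

$$\widetilde\gamma=\Sigma^{-1}\Sigma^\circ\gamma,\qquad\widetilde\Gamma=\Sigma^{-1}\Sigma^\circ(\beta\gamma+\pi).$$

If most ratios $\widetilde\Gamma_j/\widetilde\gamma_j$ share a value, every estimator that is consistent under the majority rule converges to that value.

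### 5.1. *Equicorrelated Candidates*

Take $p=10$ candidates with unit variances and correlations $1/2$, and let $\Lambda=\lambda\,\mathrm{Id}$ and $\beta=0$. Let $\gamma_1=\dots=\gamma_4=1$ and $\pi_4=1$, with all other coefficients zero. Three of the four relevant candidates are valid.

At $\lambda=1/4$ we have $\Sigma^{-1}\Sigma^\circ=\frac23\mathrm{Id}+\frac2{69}\mathbf 1\mathbf 1^\top$, which gives Table 2.

| Candidates | True status | $\widetilde\gamma_j$ | $\widetilde\Gamma_j/\widetilde\gamma_j$ |
|---|---|---|---|
| 1–3 | valid, relevant | 54/69 | 1/27 |
| 4 | invalid | 54/69 | 8/9 |
| 5–10 | valid, irrelevant | 8/69 | 1/4 |

Table 2: The recorded vote when the true effect is zero.

The irrelevant candidates now form a majority for the value $1/4$. For every $\lambda>0$, the off-diagonal entries of $\Sigma^{-1}\Sigma^\circ$ are equal and positive. The winning value is therefore $1/4$ however small the error is.

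Panel voting recovers the truth. By Lemma 3 below, a set $T$ that omits at most one candidate supports $b$ only if $(\pi-b\gamma)_T$ is constant. Such a set contains an irrelevant candidate and a relevant valid one, which forces $b=0$ and $4\notin T$. All parts of Theorem 5 apply with $\bar\rho=1$.

### 5.2. *Autoregressive Candidates*

The high dimensional simulation of Guo et al. [2018] has $100$ candidates with $\Sigma^\circ_{jk}=0.5^{|j-k|}$. The first seven have positive first-stage coefficients, and only candidates 6 and 7 are invalid. Omit the covariates and add error $\Lambda=\lambda\,\mathrm{Id}$.

Then $\Sigma^{-1}\Sigma^\circ=(\mathrm{Id}+\lambda\Omega)^{-1}$. The matrix $\mathrm{Id}+\lambda\Omega$ is positive definite and tridiagonal, with negative entries next to the diagonal. Its inverse is therefore entrywise positive, and every $\widetilde\gamma_j$ is positive.

Both $\widetilde\gamma$ and $\widetilde\Gamma$ solve $\{(\mathrm{Id}+\lambda\Omega)w\}_j=0$ for $j>7$. This recurrence determines $(w_7,\dots,w_{100})$ up to a scalar. Hence 94 of the 100 candidates have exactly the same ratio. As $\lambda\to0$, this ratio tends to the invalid value $\beta+\pi_7/\gamma_7$. Most of these candidates are very weak, so the false majority emerges only in very large samples.

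Here $|V|-|I|=3>\rho(\Omega_{V,V})$, so Theorem 5(a) applies for almost all $\gamma_V$. The qualifier is needed. At the exactly equal coefficients used in that simulation, the complement of $\{1,4\}$ supports the invalid ratio and (C) fails.

## 6. Conclusion and Discussion

Measurement error leaves the vote intact when the candidates are uncorrelated. When they are correlated, it can raise the required winning margin by a cut rank. For fully correlated candidates this gives thresholds of one half, two thirds and three quarters, according to the guarantee sought.

Three limits should be kept in mind.

- The converses concern model (1). By Lemma 1 they also hold for normal data with independent errors, but independence together with non-normality may weaken the requirements.
- When the error is small, the counterexamples for Theorems 1–3 involve some small coefficients or near ties. The local failure in Theorem 4 occurs at all coefficients, although the interval of rival values may be short.
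- Our coverage result is pointwise with $p$ fixed, and we have not studied finite-sample performance.

Uniformly valid intervals in the manner of Guo [2023], and fast computation when the cut rank is large, remain open.

## A. Supplementary Materials: Proofs of Theorems

### A.1. *Notation and Preliminary Lemmas*

The lemmas stated here are proved in Section B.

**Lemma 3.** *Let $H$ be invertible and equal to $\Sigma$ off the diagonal. A vector $c$ satisfies $c_T\in\operatorname{col}\Sigma_{T,T^c}$ if and only if $(H^{-1}c)_T\in\operatorname{col}(H^{-1})_{T,T^c}$. In particular, by (2), $T$ supports $\beta+t$ if and only if $(\pi-t\gamma)_T\in\operatorname{col}\Omega_{T,T^c}$.*

For each $T$, fix a matrix $Q$ with kernel $\operatorname{col}\Omega_{T,T^c}$. Denote its columns by $q_j$, $j\in T$, and put $E=\{j\in T\cap A:q_j\ne0\}$.

**Lemma 4.** *For almost all coefficients with a given pattern, every set $T$ that supports some value $\beta+t$ falls into one of three cases.*

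1. *$E$ is empty.*
2. *$E$ is a nonempty subset of one bloc, and $t$ is the level of that bloc.*
3. *$|E|\ge2$, $E$ contains an invalid candidate, and the vectors $q_j$, $j\in E$, are all parallel.*

Rivals are built as follows. Let $x=\pi-t\gamma$, let $r$ vanish outside a set $J$, and suppose $y=x+\Omega r$ has no zero entry on $J$. Let $\Delta$ be diagonal, with $\Delta_{jj}=r_j/y_j$ on $J$ and zero elsewhere. Then

$$(\Sigma^\circ-\Delta)y=\Sigma^\circ x. \tag{10}$$

Let $\kappa$ be the smallest eigenvalue of the covariance matrix of $(Z^\circ,Y,D)$. If $\Lambda+\Delta\succeq0$ and $\|\Delta\|<\kappa$, then (2) and (10) show that $(\beta+t,\Lambda+\Delta)$ is an explanation with direct effects $y$. The number $\kappa$ is positive and continuous in $(\gamma,\pi)\in\mathbb R^{2p}$, so it is bounded away from zero on bounded sets.

**Lemma 5.** *(a) Let $U$ and $J$ be disjoint, with $\Omega_{U,J}$ of full row rank; $U$ may be empty. For $0<\eta\le1$ there are nonempty open sets $O_\eta\subset\mathbb R^{U\cup J}$, bounded uniformly in $\eta$, with the following property. If $x_{U\cup J}\in O_\eta$, then $r$ can be chosen so that $y_U=0$ and, for $j\in J$, $1<y_j<2$ and $0<r_j<\eta$. In particular, $\Delta\succeq0$ and $\|\Delta\|<\eta$.*

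*(b) Let $\Lambda\succ0$, and let the left null space of $\Omega_{T,T^c}$ be spanned by $a\ne0$. Suppose some coefficients with a given pattern satisfy*

$$a^\top\gamma_T\ne0,\qquad t:=\frac{a^\top\pi_T}{a^\top\gamma_T}\ne0,\qquad \pi_j\ne t\gamma_j\ \text{ for all }j\notin T. \tag{11}$$

*Then, on a nonempty open set of coefficients with that pattern, there is an explanation with $b\ne\beta$ and $y_T=0$.*

### A.2. *Proof of Theorem 1*

*Part (a).* Take coefficients as in Lemma 4, and let $T$ support some $b\ne\beta$. Put $F=T\cap A$, $J=T^c$ and $N=A^c$.

In case 2 the bloc is invalid. So in all three cases the vectors $q_j$, $j\in F$, have rank at most $m$. The vectors $z$ supported on $F$ with $Qz_T=0$ therefore form a space of dimension at least $|F|-m$.

By Lemma 3, each such $z$ satisfies $\Sigma^\circ_{F,F}z_F\in\operatorname{col}\Sigma_{F,J}$. Since $\Sigma^\circ_{F,F}$ is invertible,

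$$|F|-m\le\operatorname{rank}\Sigma_{F,J}\le\rho(\Sigma_{A,A})+|J\cap N|.$$

It follows from (3) that

$$|T|=|F|+|N|-|J\cap N|\le m+\rho(\Sigma_{A,A})+|N|<|V|+|N|=|P|.$$

This proves (C).

*Part (b), sufficiency.* Again take coefficients as in Lemma 4, and let $T$ support $b\ne\beta$. Now $T\subseteq A$.

In case 1, $\Omega_{T,T^c}$ has full row rank. Deleting one index removes only one row or column of this matrix. Hence $|T|\le1+\rho(\Omega_{-i,-i})$ for every $i$.

In cases 2 and 3, $Q$ has rank one and $q_i\neq0$ for some invalid $i\in T$. The unique linear relation among the rows of $\Omega_{T,T^c}$ thus involves row $i$. The other rows are independent, so $|T|-1\le\rho(\Omega_{-i,-i})$.

In every case (4) gives $|T|<|V|$, which proves (C).

*Part (b), necessity.* Suppose $|V|-1\le\rho(\Omega_{-i,-i})$ for some $i\in I$. By Lemma 2(a), choose disjoint sets $R,K$ of size $|V|-1$, not containing $i$, with $\Omega_{R,K}$ nonsingular. Let $T=R\cup\{i\}$, so that $|T|=|V|$. The rows of $\Omega_{T,T^c}$ indexed by $R$ are independent. Since the invalid blocs are singletons, we may use $(\gamma,\pi_I)$ as the free coefficients.

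Suppose first that all rows are independent. Apply Lemma 5(a) with $U=T$, $J=T^c$ and $t=1$. The set

$$\{(\gamma,\pi_I):\|\pi_I\|<1,\ \pi-\gamma\in O_\eta\}$$

is nonempty, open and bounded uniformly in $\eta$. It stays nonempty and open after we remove the closed null set on which the pattern fails. For small $\eta$, each remaining point has a rival.

Otherwise the left null space is spanned by a vector $a$ with $a_i\ne0$. Choose the coefficients on $T$ so that $a^\top\gamma_T$ and $a^\top\pi_T$ are nonzero. Then choose those off $T$ so that no level equals $t$. Condition (11) holds, and Lemma 5(b) gives rivals on an open set. ∎

### A.3. *Proof of Theorem 2*

Assume (5). Let $T$ support $\beta+t$ with $t\ne0$, and suppose $J=T^c$ has at most $|I|$ elements. Put $U=V\setminus J$. Since $\pi_U=0$, the rows $U$ in Lemma 3 give $\gamma_U\in\operatorname{col}\Omega_{U,J}$. However,

$$\operatorname{rank}\Omega_{U,J}\le\rho(\Omega_{V,V})+|J\setminus V|<|V|-|I|+|J\setminus V|\le|U|.$$

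So $\gamma_V$ lies in one of finitely many proper subspaces, none of which depends on $\gamma_I$ or $\pi$. Outside them, (C) holds.

Now suppose (5) fails. By Lemma 2(a), there is a set $U\subseteq V$ of size $\max(|V|-|I|,0)$ such that $\Omega_{U,J}$ has full row rank, where $J=V\setminus U$. Note that $|J|\le|I|$.

Let $t=1$. Consider the open set of $\gamma$ with no zero entries, $-\gamma_V\in O_\eta$, and $1<\gamma_i<2$ for $i\in I$. Take $r$ from Lemma 5(a) and set

$$\pi_I=\gamma_I-\Omega_{I,J}r_J.$$

For small $\eta$, every entry of $\pi_I$ is nonzero. The vector $y=\pi-\gamma+\Omega r$ vanishes on $U\cup I$, so it has at most $|I|$ nonzero entries. The coefficients are bounded uniformly in $\eta$. Hence (10) gives a rival once $\eta$ is small. ∎

### A.4. *Proof of Theorem 3*

*Part (a).* If $|U|>\rho(\Sigma)$, then $\operatorname{col}\Sigma_{U,U^c}$ is a proper subspace of $\mathbb R^U$. So (6) holds for almost every $c_D$.

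Suppose two sets of size at least $p-s$ support $b$ and $b'$. Their intersection contains a set $U$ of size $p-2s$, which supports both values. Subtraction gives $(b-b')(c_D)_U\in\operatorname{col}\Sigma_{U,U^c}$, so $b=b'$. When $|I|\le s$, this includes (C).

*Part (b).* We may decrease $\eta$ as needed. By Lemma 2, choose $U$ of size $\max(p-2s,0)$ such that $(\Sigma^{-1})_{U,J}$ has full row rank, where $J=U^c$.

Apply Lemma 5(a) and (10) with $\Sigma$ in place of $\Sigma^\circ$. Every $c_D$ in the open set $\Sigma O_\eta$ has the form $(\Sigma-\Delta)y$ with $y$ supported on $J$. Split $J$ into nonempty sets $J_1,J_2$ of size at most $s$, and write $y=y^{(1)}+y^{(2)}$ accordingly. Set $c_Y=(\Sigma-\Delta)y^{(1)}$.

Let $L_1$ be $\Delta$ with one diagonal entry $j\in J_2$ replaced by zero. Define $L_2$ in the same way with an entry in $J_1$. Then

$$c_Y=(\Sigma-L_1)y^{(1)},\qquad c_Y-c_D=-(\Sigma-L_2)y^{(2)}.$$

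Take a normal law in which the covariance of $(Y,D)$ is a large multiple of the identity. Both $(0,L_1)$ and $(1,L_2)$ are explanations of it, with at most $s$ invalid candidates each.

The first-stage coefficients of the first explanation are $y-r_j(\Sigma-L_1)^{-1}\mathbf e_j$. If $\Sigma^{-1}$ has no zero entries and $\eta$ is small, these are all nonzero. The same holds for the second explanation. ∎

### A.5. *Proof of Theorem 4*

*Sufficiency.* Assume (7) and take coefficients as in Lemma 4. Let $T$ support some value, with $|T|\ge|P|$, and put $J=T^c$. Then $|T|\ge|J|+2$.

By full correlation, $\Omega_{T,J}$ keeps full column rank when any two rows are deleted. Its column space therefore contains no nonzero vector with at most two nonzero entries. In other words, any two of the $q_j$ are linearly independent.

So $E=T\cap A$, and case 3 is impossible. Also $|T\cap A|\ge|V|>m$, which rules out case 1 and every invalid bloc in case 2. Hence $T\cap A=V$, $T=P$ and $t=0$. This proves (C), together with the uniqueness of $P$ used in Theorem 5(b).

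*Necessity.* If $|V|\le m$, some invalid bloc has at least $|V|$ members. With $\ell$ its level, $(\beta+\ell,\Lambda)$ is a rival.

If $|P|\le|I|$, then $\Omega_{P,I}$ has full row rank. Choose $r^0$ supported on $I$ with $(\Omega r^0)_P=\gamma_P$, and let $r=tr^0$. The vector $y=\pi-t\gamma+\Omega r$ vanishes on $P$. As $t\to0$, we have $y_I\to\pi_I$ and $\Delta\to0$. Since $\Lambda\succ0$, (10) gives a rival with valid set $P$ for every small $t\neq0$.

It remains to treat $|P|=|I|+1$. Choose $i\in I$ and distinct $k,k'\in V$, and let $T=(P\setminus\{k\})\cup\{i\}$. By full correlation, the left null space of $\Omega_{T,T^c}$ is spanned by a vector $a$ with no zero entries. Thus $a^\top\pi_T=a_i\pi_i\ne0$.

By varying $\gamma_{k'}$, we can make $a^\top\gamma_T$ nonzero and make $t$ differ from every level. Because $T^c\subseteq A$, condition (11) then holds. Lemma 5(b) gives rivals on an open set. ∎

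### A.6. *Proof of Theorem 5*

*Step 1: reduction to the population.* Sample covariances have error $O_p(n^{-1/2})$. With probability tending to one, the retained panels are therefore exactly those with $G_{R,K}$ nonsingular.

For these panels, the solution of (8) is $\sqrt n$-consistent for its population version $(b,h)$, where we set $h_R=0$. So with probability tending to one, each ballot equals $\{j\notin K:h_j=0\}$. The population version of (8) says that

$$c_Y-bc_D=\Sigma h+r,\qquad h_R=0,\quad r_{K^c}=0. \tag{12}$$

Hence each population ballot supports its value $b$.

*Step 2: a largest supporting set is a ballot.* Write $\Psi=\Sigma^{-1}$ and $\widetilde\gamma=\Psi c_D$. Multiplying the homogeneous version of (12) by $\Psi$ shows that $G_{R,K}$ is nonsingular if and only if $(\widetilde\gamma_R,\Psi_{R,K})$ is.

Let $T$ be a largest set that supports some value. Since $P$ supports $\beta$, we have $|T|\ge|P|$. By (C), $T$ supports $\beta$ and no other value.

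Choose $K\subseteq T^c$ so that the columns of $\Psi_{T,K}$ form a basis of $\operatorname{col}\Psi_{T,T^c}$. Then $|K|\le\bar\rho$ by Lemma 2(b). By Lemma 3, $\widetilde\gamma_T$ lies outside this column space, since otherwise $T$ would support every value. So some $R\subseteq T$ gives a nonsingular panel $(R,K)$.

Lemma 3 also supplies a vector $r$ supported on $K$ such that $h=\Psi(c_Y-\beta c_D-r)$ vanishes on $T$. This is the unique solution of (12) for the panel. Its ballot contains $T$, and by maximality equals $T$.

*Step 3: part (a).* By Steps 1 and 2, with probability tending to one the winner is a fixed panel whose ballot $T$ has $|T|\ge|P|$. Its value is $\beta$ by (C). Equation (12) gives

$$\operatorname{Cov}(Z_{K^c},\xi)=0,\qquad\text{where }\xi=Y-D\beta-Z_{T^c}^\top h_{T^c}.$$

The matrix $\operatorname{Cov}\{Z_{K^c},(D,Z_{T^c})\}$ consists of columns of $G_{R,K}$, so it has full column rank. By (R), $\mathbb E(\xi^2Z_{K^c}Z_{K^c}^\top)$ is finite and positive definite. These conditions and finite fourth moments give asymptotic normality of TSLS and consistency of its robust variance estimator [White, 1982].

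*Step 4: part (b).* For fully correlated candidates under (7), uniqueness of $P$ was shown in Section A.5, and the rank condition follows from Lemma 2(b).

Under the hypotheses of (b), the winning ballot is $P$. For any panel with this ballot, the rows $P$ of (12) give $\Sigma_{P,I}(h-\pi)_I=0$. Thus $h=\pi$ and $r=-\Lambda\pi$. It follows that $K$ contains $I_+=\{j\in I:\Lambda_{jj}>0\}$.

The matrix $(\widetilde\gamma_P,\Psi_{P,I})$ has full column rank, by Step 2 and Lemma 2(b). Also $|I_+|\le\operatorname{rank}\Sigma_{P,I}\le\bar\rho$. So some nonsingular panel has $K=I_+$ and $R\subseteq P$. Its solution is $(\beta,\pi)$ and its ballot is $P$. The tie-breaking rule therefore selects $K=I_+$.

*Step 5: part (c).* With $P$ known, model (1) implies the moment conditions

$$\operatorname{Cov}(Z_P,\,Y-Db-Z_I^\top h_I)=0. \tag{13}$$

Near the truth it implies nothing more. To see this, take a law with nearby second moments that satisfies (13) at a nearby $(b,h_I)$, and put $h_P=0$. Define

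$$L_{jj}=\frac{(\Sigma h-c_Y+bc_D)_j}{h_j}\ \ (j\in I),\qquad L_{jj}=\Lambda_{jj}\ \ (j\in P).$$

Then $L$ is close to $\Lambda$, so $(b,L)$ is an explanation with direct effects $h$. By Lemma 1 the law belongs to the model.

The efficiency bound for a model given by moment conditions is the variance of optimally weighted GMM [Chamberlain, 1987]. Under normality, the residual in (13) is independent of $Z_P$, so TSLS uses the optimal weights. By (b), $\widehat\beta$ equals this TSLS estimator with probability tending to one. ∎

## B. Supplementary Materials: Proofs of Lemmas

### B.1. *Proof of Lemma 1*

Let $W=(Z,Y,D)$ and $\bar L=\operatorname{diag}(L,0,0)$. In any representation with error covariance $L$, the matrix $M-\bar L$ is the covariance of $(Z^\circ,Y,D)$, which is positive definite.

Conversely, suppose $M\succ\bar L\succeq0$. Then $\bar L-\bar LM^{-1}\bar L\succeq0$. Let $\zeta$ be a centered normal vector with this covariance, independent of $W$, and put $\bar u=\bar LM^{-1}W+\zeta$. We have $\operatorname{Cov}(\bar u)=\operatorname{Cov}(\bar u,W)=\bar L$. So $\bar u=(u,0,0)$ is uncorrelated with $W-\bar u=(Z-u,Y,D)$.

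Set $Z^\circ=Z-u$. Regressing $Y-bD$ and $D$ on $Z^\circ$ gives (1) with the stated coefficients. The residual covariance is positive definite because $M-\bar L\succ0$. The construction preserves normality. ∎

### B.2. *Proof of Lemma 2*

For (a), a matrix of rank $\rho$ has nonsingular submatrices of every order up to $\rho$. Conversely, $H_{R,K}$ is a submatrix of $H_{R,R^c}$.

For (b), the kernel of $H_{T,T^c}$ can be identified with $\{z:z_T=0,\ (Hz)_T=0\}$. The map $z\mapsto Hz$ sends this space bijectively onto the corresponding space for $H^{-1}$. Also, $\Sigma$ and $\Sigma^\circ$ agree off the diagonal.

For (c), we use the following theorem of Lovász [1979]. Given pairs of vectors $(a_j,b_j)$, the largest number of pairs whose union is linearly independent is half the rank of $\sum_jw_j(a_jb_j^\top-b_ja_j^\top)$ for generic $w$.

Take $a_j=\mathbf e_j$ and $b_j=H\mathbf e_j$. The sum has entries $(w_j-w_k)H_{jk}$. The pairs indexed by $K$ are independent exactly when $H_{K^c,K}$ has full column rank. By (a), the largest such $K$ has size $\rho(H)$. ∎

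### B.3. *Proof of Lemma 3*

The first condition says that $c=\Sigma h+r$ with $h_T=r_T=0$. Since $(\Sigma-H)h$ also vanishes on $T$, we may replace $\Sigma$ by $H$. The equation then reads $H^{-1}c=h+H^{-1}r$. Its rows outside $T$ can always be satisfied by the choice of $h$, and its rows in $T$ give the second condition. ∎

### B.4. *Proof of Lemma 4*

There are finitely many sets $T$, so fix one. Divide $A$ into groups: the blocs, and the further group $I\setminus S$. If $T$ supports $\beta+t$, then $Q\pi_T=tQ\gamma_T$ by Lemma 3. Hence

$$0=Q\pi_T\wedge Q\gamma_T=\sum_{i<j;\ i,j\in T\cap A}(\pi_i\gamma_j-\pi_j\gamma_i)\,q_i\wedge q_j. \tag{14}$$

Each $j\in A$ has its own free coefficient, which is $\gamma_j$ if $j\in S$ and $\pi_j$ otherwise. For $i,j$ in the same group, $\pi_i\gamma_j-\pi_j\gamma_i=0$. For $i,j$ in different groups, this expression is the product of their own coefficients and a nonzero polynomial in the levels. Different pairs therefore contribute different monomials to (14).

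So either (14) holds only on a null set, or $q_i\wedge q_j=0$ whenever $i$ and $j$ lie in different groups. Assume the latter, and assume $E\ne\emptyset$. There are three possibilities.

- If $E$ meets two groups, it contains an invalid candidate. Each of its vectors is parallel to all those from other groups, so they are all parallel. This is case 3.
- If $E$ lies in a bloc of level $\ell$, then $Q\pi_T=\ell Q\gamma_T$. Outside a null set $Q\gamma_T\neq0$, so $t=\ell$. This is case 2.
- If $E\subseteq I\setminus S$, then $Q\gamma_T=0$. Outside a null set $Q\pi_T\ne0$, so $T$ supports no value. ∎

### B.5. *Proof of Lemma 5*

For (a), consider the linear map

$$(y_J,r_J)\mapsto(x_U,x_J)=(-\Omega_{U,J}r_J,\ y_J-\Omega_{J,J}r_J).$$

It is onto, and hence open. Let $O_\eta$ be the image of $(1,2)^J\times(0,\eta)^J$. All the stated properties follow from this definition.

For (b), put $J=T^c$ and $x=\pi-t\gamma$. By the choice of $t$, we have $a^\top x_T=0$, so $x_T\in\operatorname{col}\Omega_{T,J}$. Let $r_J=-\Omega_{T,J}^{+}x_T$, where $+$ denotes the Moore–Penrose inverse. Then $y_T=0$.

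Now multiply $(\gamma_j,\pi_j)$ by $\delta>0$ for every $j\in T$. The pattern, $t$ and $x_J$ are unchanged, while $r$ is multiplied by $\delta$. As $\delta\to0$, we get $y_J\to x_J$, which has no zero entries, and so $\Delta\to0$.

For small $\delta$, we therefore have $\Lambda+\Delta\succ0$ and $\|\Delta\|<\kappa$. These strict inequalities, the nonvanishing of $y_J$, and (11) all persist on a neighbourhood of the rescaled coefficients. Equation (10) gives the required explanation throughout that neighbourhood. ∎
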